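# Aggregating Sums of Independently Sampled Data within $O(n^{1/3})$ of the Cut Bound in Every Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sink wants, for every timestamp, the sum of the readings taken at that time by $n$ sensors that sample independently. On a tree, the feasible sampling rates are described by the data aggregation constraint of Su, Gao, Yang and Cao. In a general network this constraint must hold on every cut, and we ask how much extra link capacity makes it sufficient. Schemes that combine only data with equal timestamps need a factor $\tilde\Theta(\sqrt n)$ in the worst case. We break this barrier with linear codes that mix timestamps through commutators of differential operators. If packets are long and the sampling times are known in advance, a factor $O(n^{1/3})$ suffices for every network, every rate vector and every field. When all rates equal $p=n^{-1/j}$ for a fixed integer $j\ge2$, a factor $O(p^{-(1-1/j)})$ suffices, and this is worst-case optimal among linear codes over any given finite field. In particular, at rate $n^{-1/2}$ the worst-case factor for such codes is $\Theta(n^{1/4})$.

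**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; E.4 [Coding and Information Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Sensor Networks, Data Aggregation, Rate Allocation, Network Coding, Cut-Set Bound

## 1. INTRODUCTION

Optimal rate allocation presupposes that we know which rates a network can carry. For data aggregation, Su, Gao, Yang and Cao [1] described these rates under two assumptions: data travels on a fixed tree, and only packets with equal timestamps are merged. If source $s$ samples each subslot with probability $x_s$, then a link serving a set $X$ of sources needs capacity $1-\prod_{s\in X}(1-x_s)$.

Both assumptions are design choices. This paper drops them and asks: *how close does the data aggregation constraint, imposed on every cut, come to describing what an arbitrary network can aggregate?* We consider sums, and we measure the distance by the *overhead*, the factor by which all link capacities must grow before the rates allowed by the cuts become achievable. Two challenges arise.

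**Challenge I: Merging equal timestamps is not enough.** Place sensors on a square grid, and let sensor $(u,v)$ be heard by row gateway $u$ and column gateway $v$. Label $C^2$ timestamps by pairs $(\alpha,\beta)$, and let each sensor sample one of them at random. If the grid is large and timestamps are treated one at a time, a typical gateway must send $\Omega(C^2)$ packets.

In fact, about $C$ packets suffice. Regard the reading $w_{uv}$ as a polynomial in variables $z_{u,\alpha}$. Let $\partial_{v,\beta}$ be the sum of the derivatives $\partial/\partial z_{u,\alpha}$ over all $(u,\alpha)$ such that sensor $(u,v)$ samples $(\alpha,\beta)$. By the product rule, the commutator $\partial_{v,\beta}z_{u,\alpha}-z_{u,\alpha}\partial_{v,\beta}$ is $1$ if $(u,v)$ samples $(\alpha,\beta)$, and $0$ otherwise. The sum for that timestamp is therefore

$$\sum_v\partial_{v,\beta}\Big(\sum_u z_{u,\alpha}w_{uv}\Big)-\sum_u z_{u,\alpha}\Big(\sum_v\partial_{v,\beta}w_{uv}\Big).$$

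Column gateway $v$ sends the first bracket for each $\alpha$, and row gateway $u$ sends the second for each $\beta$.

**Challenge II: A general network has no rows or columns.** All we know about it is that its cuts are large. We show that cut conditions alone force generic network codes to have tensor products of large rank. Such codes can then take the place of the rows and columns.

The table gives the resulting worst-case overheads for sums over a fixed finite field. The notation $\tilde\Theta$ hides one logarithmic factor.

| Sampling rates | Per-timestamp codes | All linear codes |
|---|---|---|
| arbitrary | $\tilde\Theta(n^{1/2})$ | $O(n^{1/3})$ and $\Omega(n^{1/4})$ |
| all equal to $n^{-1/2}$ | $\tilde\Theta(n^{1/2})$ | $\Theta(n^{1/4})$ |
| all equal to $p=n^{-1/j}$, fixed integer $j\ge2$ | $\tilde\Theta(1/p)$ | $\Theta(p^{-(1-1/j)})$ |

The upper bounds for linear codes (Theorem 1) are our main result. They hold in every network and over every field, given long packets and advance knowledge of the sampling times. Theorem 2 supplies the lower bounds in the table. Theorem 3 shows that linear codes need polynomial overhead over every field, including the reals. Theorem 4 shows that, with capacities held fixed, mixing timestamps can multiply the common rate of the sources by $n^{1-\epsilon}$.

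Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Sections 5 and 6 address the two challenges. Section 7 proves the lower bounds. Section 8 discusses consequences and limitations, Section 9 evaluates the rate gain on grids, and Section 10 concludes.

## 2. RELATED WORK

In-network aggregation goes back to systems such as TAG [2], and its scaling laws were studied in [3]. Our rate model comes from [1], which maximizes network utility on a given tree.

In network function computation, the cut-set bound is tight when the sink wants all the data or a single sum [4, 5]. For other linear functions, Appuswamy and Franceschetti [6] showed that the cut condition need not give a linear solution, and sharper cut bounds appear in [7]. Codes for networks with one layer of relays are developed in [8, 9, 10]. For our problem, the best guarantee for all networks that we can derive from this literature is $O(\sqrt n)$ (Section 4.3). We know of no earlier guarantee with a smaller exponent.

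Several ingredients have precedents.

- The grid scheme above is closely related to the transpose of the coded caching scheme of Maddah-Ali and Niesen [11].
- Truncating a polynomial space at high degree is the device of asymptotic interference alignment [12].
- Lemma 2 applies the duality for noncommutative rank [13, 14], and is akin to a theorem of Crawley-Boevey on quivers [15].
- Lemma 3 uses Topkis's monotonicity argument [16].
- Lemma 5 tensors a code with a second linear structure, in the spirit of Haemers' bound [17]. Subspaces placed at nodes are also used in recent work on the cut bound for undirected multiple unicast [18].

Our contribution is the commutator code of arbitrary order, the proof that every network satisfying the cut constraints supports it, and the matching exponents.

## 3. SYSTEM MODEL

### 3.1 Aggregation Model

The network is a finite directed graph with a sink $o$ and $n$ sources other than $o$. Cycles are allowed, and any node may relay. Link $l$ has an allocated capacity of $r_l$ packets per subslot. In a wireless network $r$ is produced by the schedule. Our upper bounds hold for every $r$, and hence under any interference model.

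A reading is a packet in $F^b$, where $F$ is a field. The packet length $b$ may be as large as the code requires.

### 3.2 Probabilistic Rate Model

Consider $N$ subslots. As in [1], source $s$ samples in each subslot with probability $x_s$, independently over sources and subslots. Let $T_s$ be the set of subslots sampled by $s$, and let $S_t$ be the set of sources that sample in subslot $t$. These *timestamp patterns* are known to all nodes. Source $s$ holds readings $w_{s,t}\in F^b$ for $t\in T_s$. The sink must compute $\sum_{s\in S_t}w_{s,t}$ for every $t$, whatever the readings are.

## 4. PROBLEM FORMULATION

### 4.1 Terminology

**Code.** A *linear code* is a finite sequence of transmissions. Each sends over a link one symbol of $F$, which is a linear function of the sender's readings and of the symbols it has already received. The sink decodes linearly. The *load* of a link is the number of symbols it carries, divided by $Nb$.

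A code is *per-timestamp* if each transmitted symbol depends on the readings of only one timestamp. This class includes aggregation along trees, even when the tree changes with the timestamp.

**Achievability.** The rates $x$ are *achievable with $r$* if for every $\epsilon>0$ there is an $N$ such that, with probability at least $1-\epsilon$, the patterns admit a linear code with load at most $(1+\epsilon)r_l$ on every link.

**Transport code.** A *transport code* of width $\ell$ for capacities $c$ lets each source inject a vector $\xi_s\in F^\ell$. It sends at most $c_l\ell$ symbols on link $l$ and delivers $\sum_sA_s\xi_s$ to the sink, where the $A_s:F^\ell\to F^m$ are linear maps.

**Standard form.** A network is in *standard form* if it is acyclic, its capacities are rational, and $F$ is algebraically closed. When constructing codes we may assume standard form at the cost of a factor 4 in capacity, by the following three steps.

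1. Round each capacity up to a rational number at most twice as large.
2. If there are $\nu$ nodes, copy them into layers $0,\dots,2\nu$, with the sources in the first layer and the sink in the last. Between consecutive layers, copy each link with $1/\nu$ of its capacity, and join each node to its next copy by a storage link of very large capacity. A flow on simple paths can be launched in $\nu$ equal parts from layers $0,\dots,\nu-1$, so no minimum cut decreases. Storage costs no transmissions, and the copies of a link total twice its capacity.
3. A code over the algebraic closure has its coefficients in a finite extension of $F$. Viewing that extension as an $F$-vector space gives a code over $F$ with longer packets and the same loads.

In standard form, the transport codes of a given width are parametrized by their local coefficients, and each $A_s$ is polynomial in them. A lower bound on a rank is a Zariski-open condition. Hence finitely many such bounds can be met simultaneously if each can be met separately. We refer to this as *genericity*. Widths can be equalized beforehand by repeating codes.

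### 4.2 Constraints

For a set $X$ of sources, let $g_r(X)$ be the minimum capacity of a cut separating $X$ from $o$. The *cut constraints* are

$$1-\prod_{s\in X}(1-x_s)\le g_r(X)\qquad\text{for all }X.\tag{1}$$

They are necessary. Indeed, set the readings outside $X$ to zero. The symbols crossing the cut must then determine one arbitrary packet for each subslot in $\bigcup_{s\in X}T_s$, and taking expectations gives (1). Over a finite field this argument also covers nonlinear codes. On a tree, (1) is equivalent to the aggregation and capacity constraints of [1].

Write $x(X)=\sum_{s\in X}x_s$. The left side of (1) is at most $\min\{1,x(X)\}$. It is also at least $1-e^{-x(X)}$, so (1) implies

$$\min\{1,x(X)\}\le 2g_r(X).\tag{2}$$

### 4.3 Problem Formulation

Given $x$ and $r$ satisfying (1), the *overhead* is the infimum of all $\gamma$ such that $x$ is achievable with $\gamma r$. We seek its largest value over all networks. Two known schemes [4, 5] give a baseline.

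**Forwarding.** Suppose all rates are at most $p$, where $p\ge1/n$. Then (2) gives $x(X)\le2np\,g_r(X)$. By the max-flow min-cut theorem, all raw readings can be routed to the sink with overhead $O(np)$.

**Dense summation.** Suppose all rates are at least $p$. With capacities $\lceil2/p\rceil r$, each source alone has a unit flow to the sink. By genericity, some transport code has all $A_s$ injective, and some linear map $\pi$ makes all $\pi A_s$ invertible. For each $t$, source $s$ injects $(\pi A_s)^{-1}w_{s,t}$, using zero if it has no reading, and the sink applies $\pi$. The overhead is $O(1/p)$.

Both schemes are per-timestamp. Splitting the sources at rate $n^{-1/2}$ and adding the two results gives overhead $O(\sqrt n)$.

## 5. COMMUTATOR CODES

A row and a column together identify a sensor of the grid. The following definition isolates this property.

**Definition 1.** Transport codes $A^1,\dots,A^j$ of widths $\ell_1,\dots,\ell_j$ are *$\beta$-resolving* if there are subspaces $H_s\subseteq F^{\ell_1}\otimes\dots\otimes F^{\ell_j}$, of a common dimension at least $\beta\ell_1\cdots\ell_j$, such that the map

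$$(h_s)_s\mapsto\sum_s(A_s^1\otimes\dots\otimes A_s^j)h_s$$

is injective on $\bigoplus_sH_s$.

The network never has to carry this tensor product. It runs the $j$ codes separately, and a commutator forms the product.

**Lemma 1.** *Let $A^1,\dots,A^j$ be $\beta$-resolving transport codes for capacities $c^1,\dots,c^j$. Let $C$ and $d$ be positive integers, and let $M_s:F^d\to F^{dC^j}$ be arbitrary linear maps. For every $\epsilon>0$ there are a length $b$ and a linear code that computes $\sum_s(M_s\otimes I)w_s$ from inputs $w_s\in F^d\otimes F^b$, and sends at most*

$$(1+\epsilon)\,\beta^{-1}C^{j-1}\,d\,b\sum_i c_l^i$$

*symbols on each link $l$.*

PROOF. Split $M_s$ into $d\times d$ blocks $M_{s,a}$, indexed by $a\in[C]^j$. Let $A^i_s$ map $F^{\ell_i}$ to $F^{m_i}$. Put

$$E=\bigotimes_iF^{\ell_i},\qquad E'=\bigotimes_iF^{m_i},\qquad A_s=\bigotimes_iA_s^i.$$

Throughout, an operator acts as the identity on the tensor factors not mentioned.

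Fix a subspace $H\subseteq E$ and isomorphisms $G_s:H\to H_s$. By Definition 1, the maps $A_sG_s$ are injective and have independent images. So for each $a$ there is a single linear map $\Phi_a:F^d\otimes E'\to F^d\otimes E$ with

$$\Phi_aA_sG_s=M_{s,a}\otimes I_H\qquad\text{for all }s.\tag{3}$$

Expand it in matrix units $e_{\rho_i\mu_i}:F^{m_i}\to F^{\ell_i}$ on the first $j-1$ factors:

$$\Phi_a=\sum_{\rho,\mu}e_{\rho_1\mu_1}\otimes\dots\otimes e_{\rho_{j-1}\mu_{j-1}}\otimes\Phi_{a,\rho,\mu}.$$

Here $\Phi_{a,\rho,\mu}$ maps $F^d\otimes F^{m_j}$ to $F^d\otimes F^{\ell_j}$.

*The operators.* For $i<j$ and $\alpha\in[C]$, let $Z^i_\alpha$ be an $\ell_i\times m_i$ matrix of new variables. Let $P$ be the polynomial ring in all these variables. For the last index, define

$$Z^j_\alpha=\sum_{a:\,a_j=\alpha}\ \sum_{\rho,\mu}\Phi_{a,\rho,\mu}\prod_{i<j}\frac{\partial}{\partial Z^i_{a_i}(\rho_i,\mu_i)}.$$

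For all $i\le j$, the product $Q^i_{s,\alpha}=Z^i_\alpha A^i_s$ is an operator on $F^d\otimes E\otimes P$. For $i<j$, the product rule gives

$$\Big[\frac{\partial}{\partial Z^i_{\alpha'}(\rho_i,\mu_i)},\ Q^i_{s,\alpha}\Big]=\begin{cases}e_{\rho_i\mu_i}A^i_s&\text{if }\alpha'=\alpha,\\0&\text{otherwise.}\end{cases}$$

Also, for $i<j$, the operator $Q^i_{s,\alpha}$ commutes with derivatives in variables of another superscript, and with constant matrices acting on other factors. Applying these facts for $i=1,\dots,j-1$ in turn yields

$$[\cdots[[Q^j_{s,a_j},Q^1_{s,a_1}],Q^2_{s,a_2}]\cdots,Q^{j-1}_{s,a_{j-1}}]=\Phi_aA_s.$$

The left side is a signed sum of products, each containing every $Q^i_{s,a_i}$ exactly once. Grouping them by their leftmost factor gives

$$\Phi_aA_s=\sum_{i=1}^jZ^i_{a_i}A^i_s\,R^i_{s,a_{-i}}.\tag{4}$$

Here $a_{-i}$ is $a$ with its $i$th entry removed, and $R^i_{s,a_{-i}}$ is a signed sum of products of the other $j-1$ operators. The code rests on two features of (4): $Z^i_{a_i}$ does not depend on $s$, and $R^i_{s,a_{-i}}$ does not depend on $a_i$.

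*The code.* Let $P_D$ be the space of polynomials of degree at most $D$, and identify $F^b$ with $H\otimes P_D$. For each $i$ and each of the $C^{j-1}$ values of $a_{-i}$, source $s$ computes

$$R^i_{s,a_{-i}}G_sw_s\in F^d\otimes E\otimes P_{D+j}.$$

It splits this vector into blocks along the factor $F^{\ell_i}$ and sends them through $A^i$. The sink receives

$$y_{i,a_{-i}}=\sum_sA^i_sR^i_{s,a_{-i}}G_sw_s.$$

By (4) and (3), $\sum_iZ^i_{a_i}y_{i,a_{-i}}=\sum_sM_{s,a}w_s$ for every $a$, so the sink can decode.

Link $l$ carries at most $C^{j-1}d\,\dim E\,\dim P_{D+j}\sum_ic^i_l$ symbols, while $b\ge\beta\dim E\,\dim P_D$. The number of variables does not depend on $D$, so $\dim P_{D+j}/\dim P_D\to1$. A large $D$ completes the proof. □

## 6. TRANSPORT CODES VIA DUALITY

We now obtain resolving codes from cut conditions alone. In Lemmas 2 to 4, the network with capacities $c$ is in standard form.

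### 6.1 The Dual Problem

For subspaces $W,W'$ of a finite-dimensional space $U$, put

$$\delta(W,W')=\dim W-\dim(W\cap W').$$

Let a subspace $U_s\subseteq U$ be given for each source $s$ in a set $X$. A *subspace cut* assigns a subspace $W_v\subseteq U$ to every node $v$, with $W_o=0$. Its cost is

$$\sum_{s\in X}\delta(U_s,W_s)+\sum_{l=(v,v')}c_l\,\delta(W_v,W_{v'}).$$

Let $\Gamma$ be the minimum cost. When $\dim U=1$, subspace cuts are ordinary cuts.

We use the following duality ([13]; [14, Theorem 1.5]). Let $\mathcal M$ be a linear space of maps $\mathcal V\to\mathcal V'$ between finite-dimensional spaces over an infinite field. Then there are an integer $\ell'\ge1$, a map $\Lambda\in F^{\ell'\times\ell'}\otimes\mathcal M$ and a subspace $Y\subseteq\mathcal V$ such that

$$\dim\ker\Lambda\le\ell'(\dim Y-\dim\mathcal MY),\tag{5}$$

where $\mathcal MY$ is the span of all images of $Y$. The cited statement concerns square matrices, and padding with zero rows or columns gives this form.

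**Lemma 2.** *Some transport code, of some width $\ell$, satisfies*

$$\dim\sum_{s\in X}U_s\otimes\operatorname{im}A_s\ge\ell\,\Gamma.$$

PROOF. Delete the links leaving $o$, which contribute nothing to the cost. Choose a positive integer $\sigma$ that makes all $\sigma c_l$ integers. Replace link $l$ by $\sigma c_l$ parallel arcs, and give each $s\in X$ a set of $\sigma$ input ports.

Let $\mathcal V$ have a summand $U_s$ for each port of $s$, and a summand $U$ for each arc not entering $o$. Let $\mathcal V'$ have a summand $U$ for each arc. Let $\mathcal M$ be spanned by the maps that copy coordinate $\alpha$ of $\mathcal V$ into coordinate $e$ of $\mathcal V'$, where either $\alpha=e$, or $\alpha$ is a port or arc entering the tail of $e$.

Take $\Lambda$ and $Y$ as in (5). The map $\Lambda$ is specified by $\ell'\times\ell'$ coefficient matrices $K_{e,\alpha}$. Since (5) is an open condition on them, we may take every $K_{e,e}$ invertible.

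Consider the system $\Lambda y=0$. For an arc $e$ not entering $o$, it expresses $y_e$ as a linear function of the inputs of the tail of $e$. For an arc entering $o$, it requires such a function to vanish. These functions define a transport code of width $\ell=\sigma\ell'$, run on symbols from $U$, and $\ker\Lambda$ corresponds to the inputs for which the sink receives zero. Hence

$$\dim\sum_{s\in X}U_s\otimes\operatorname{im}A_s=\ell\sum_{s\in X}\dim U_s-\dim\ker\Lambda.\tag{6}$$

Let $Y_\alpha$ be the projection of $Y$ to coordinate $\alpha$, with $Y_\alpha=0$ for arcs entering $o$. Let $W_v$ be the sum of the $Y_\alpha$ over the ports and arcs entering $v$. Then $W_o=0$, and

$$\dim Y\le\sum_\alpha\dim Y_\alpha,\qquad\mathcal MY=\bigoplus_e\big(Y_e+W_{\mathrm{tail}(e)}\big).$$

By (5), the quantity (6) is therefore at least $\ell'$ times

$$\sum_{s\in X}\ \sum_{\text{ports }\alpha\text{ of }s}(\dim U_s-\dim Y_\alpha)+\sum_e\delta(W_{\mathrm{tail}(e)},Y_e).$$

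We have $Y_\alpha\subseteq U_s\cap W_s$ for each port of $s$, and $Y_e\subseteq W_{\mathrm{head}(e)}$ for each arc. So the last expression is at least $\sigma\Gamma$. □

### 6.2 Bounding the Dual

The next lemma says that the connectivity of the network and the independence of the $U_s$ multiply.

**Lemma 3.** *Let $k,h,u$ be positive integers. Suppose that $g_c(X')\ge\min\{|X'|,k\}$ for every set $X'$ of sources. Suppose that each $U_s$ has dimension $u$, and that any $h$ or fewer of them are independent. If $|X|\le kh$, then $\Gamma\ge u|X|/6$.*

PROOF. Call a subspace *small* if its dimension is at most $hu/4$. We first give each source a potential on small subspaces, and then sum the potentials along flows.

*Potentials.* For $J\subseteq X$ write $U_J=\sum_{s\in J}U_s$. For small $W$ and $\eta\in[1/2,1]$, put

$$f_W(J)=\dim(W\cap U_J)-\eta u|J|,\qquad\phi_\eta(W)=\max_{J\subseteq X}f_W(J).$$

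A maximizer has nonnegative value, so it has at most $h/2$ elements.

Let $W'\subseteq W$, and let $J$ and $J'$ maximize $f_W$ and $f_{W'}$ respectively. Since $|J\cup J'|\le h$, independence gives $U_J\cap U_{J'}=U_{J\cap J'}$. The space $W\cap U_{J\cup J'}$ contains both $W\cap U_J$ and $W'\cap U_{J'}$, whose intersection is $W'\cap U_{J\cap J'}$. Therefore

$$f_W(J\cup J')\ge f_W(J)+f_{W'}(J')-f_{W'}(J\cap J')\ge f_W(J).$$

So $J\cup J'$ maximizes $f_W$. The case $W'=W$ shows that there is a largest maximizer $J_\eta(W)$. The general case shows that $J_\eta(W')\subseteq J_\eta(W)$. Define

$$\psi_s(W)=u\int_{1/2}^1\mathbf 1[s\in J_\eta(W)]\,d\eta.$$

Each $\psi_s$ is monotone in $W$, and $\psi_s(0)=0$. If $U_s$ is small, then $\{s\}$ maximizes $f_{U_s}$ for every $\eta$, so $\psi_s(U_s)=u/2$.

The function $\eta\mapsto\phi_\eta(W)$ is piecewise linear and vanishes at $\eta=1$. Its slope is $-u|J_\eta(W)|$ at all but finitely many points. Thus $\sum_s\psi_s(W)=\phi_{1/2}(W)$. For any two small subspaces $W$ and $W'$, monotonicity now gives

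$$\sum_s\big(\psi_s(W)-\psi_s(W')\big)^+\le\phi_{1/2}(W)-\phi_{1/2}(W\cap W')\le\delta(W,W').\tag{7}$$

The last step holds because replacing $W$ by $W\cap W'$ lowers each $f_W(J)$ by at most $\delta(W,W')$.

*Flows.* Split $X$ into at most $h$ groups of size at most $k$. By the max-flow min-cut theorem, the members of one group can simultaneously send unit flows to $o$. So every source has a unit flow bounded by $c$, and the sum of all these flows is bounded by $hc$. Decompose them into paths.

Fix a subspace cut of cost $\Gamma$. Prefix each path of $s$ with a unit-capacity link that leads from a new node labelled $U_s$ to the node $s$. Then $\Gamma$ is the sum, over all links, of capacity times $\delta$.

Let $\theta_1$ be the total flow on paths that visit a subspace that is not small. Along such a path the dimension falls from above $hu/4$ to zero, so the values of $\delta$ sum to more than $hu/4$. Hence $\theta_1hu/4\le h\Gamma$.

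Let $\theta_2$ be the remaining flow. Along a remaining path of $s$, the potential $\psi_s$ falls from $u/2$ to zero. Each single source sends at most $c_l$ over link $l$. Summing (7) over the links whose two ends are small therefore gives $\theta_2u/2\le\Gamma$.

Thus $|X|=\theta_1+\theta_2\le6\Gamma/u$. □

### 6.3 Resolving Codes

**Lemma 4.** *Suppose that $g_c(X)\ge\min\{|X|,k\}$ for all $X$, and that $n\le k^j$. Then there are $6^{-j}$-resolving transport codes $A^1,\dots,A^j$, each for capacities $c$.*

PROOF. By induction on $i$, we construct $A^1,\dots,A^i$ and subspaces $H^i_s\subseteq F^{\ell_1}\otimes\dots\otimes F^{\ell_i}$ of dimension $u=6^{-i}\ell_1\cdots\ell_i$. We require that the images

$$U_s=(A^1_s\otimes\dots\otimes A^i_s)H^i_s$$

have dimension $u$, and that any $k^i$ or fewer of them be independent. For $i=0$, take $H^0_s=U_s=F$.

For the inductive step, Lemmas 2 and 3 and genericity give one transport code $A$, of a width $\ell$ divisible by 6, such that

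$$\dim\sum_{s\in X}U_s\otimes\operatorname{im}A_s\ge\frac{u\ell}{6}|X|\qquad\text{whenever }|X|\le k^{i+1}.$$

Rado's theorem [19] states that a finite family of subspaces has linearly independent representatives if every $t$ of them span at least $t$ dimensions. Fix $X$ with $|X|\le k^{i+1}$, and apply the theorem to $u\ell/6$ copies of each space $U_s\otimes\operatorname{im}A_s$ with $s\in X$. We obtain $u\ell/6$ vectors in each of these spaces, all jointly independent.

Independence is an open condition, so one choice of vectors works for all such $X$. Put $A^{i+1}=A$. Choose one preimage in $H^i_s\otimes F^\ell$ for each vector of $s$, and let $H^{i+1}_s$ be their span.

At $i=j$, all $n$ images are independent, as Definition 1 requires. □

### 6.4 Overhead Analysis

**Theorem 1.** *Consider any network with $n$ sources, any field, and any $x$ and $r$ satisfying (1), in the model of Section 3.*

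*(a) If all rates lie in $(p/2,p]$ for some $p\le1$, then for every integer $j\ge1$ the overhead is*

$$O_j\Big(\max\big\{p^{-(1-1/j)},\ (np)^{1/j}\big\}\Big).$$

*(b) For arbitrary rates, the overhead is $O(n^{1/3})$.*

PROOF. Pass to standard form.

(a) Put $k=\lceil n^{1/j}\rceil$, $L=\max\{1,pn^{1/j}\}$ and $c=\lceil4L/p\rceil r$. By (2),

$$g_c(X)\ge\frac{2L}{p}\min\{1,p|X|/2\}\ge\min\{k,|X|\}.$$

So Lemma 4 provides $6^{-j}$-resolving codes.

Let $d=\lceil2pN\rceil$ and $C=\lceil p^{-1/j}\rceil$, so that $dC^j\ge N$. With probability tending to one as $N$ grows, every source has at most $d$ readings. Pad them with zeros to exactly $d$, and let $M_s$ be the $0/1$ matrix that moves each reading to the position of its timestamp.

Lemma 1 now computes all the required sums, with load

$$O_j\big(C^{j-1}(d/N)\,c_l\big)=O_j\big(Lp^{-(1-1/j)}\big)\,r_l.$$

Finally, $Lp^{-(1-1/j)}$ equals the stated maximum.

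(b) Constraints (1) remain true for any subset of the sources. We may therefore serve classes of sources separately and add the results at the sink.

Use forwarding for the rates at most $n^{-2/3}$, and dense summation for the rates at least $n^{-1/3}$. Each has overhead $O(n^{1/3})$. Split the remaining sources into classes $(p/2,p]$, with $p$ a power of two between $n^{-2/3}$ and $2n^{-1/3}$. By (a) with $j=2$, their total overhead is

$$O\Big(\sum_p\big(p^{-1/2}+(np)^{1/2}\big)\Big)=O(n^{1/3}),$$

because both sums are geometric. □

For $p=n^{-1/j}$, the two terms in (a) coincide. We next show that their common value is the correct order.

## 7. LOWER BOUNDS

### 7.1 Subspace Cuts Bound Linear Codes

**Lemma 5.** *Suppose that a linear code computes the required sums and sends $m_l$ symbols on link $l$. For any subspaces $W_v\subseteq U$ with $W_o=0$,*

$$\sum_{l=(v,v')}m_l\,\delta(W_v,W_{v'})\ge b\sum_t\dim\sum_{s\in S_t}W_s.$$

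PROOF. By linearity, the code remains correct when its symbols are vectors of $U$. Let each input symbol of source $s$ range over $W_s$. The map from inputs to required outputs then has rank equal to the right side.

Go through the transmissions in order. For a transmission from $v$ to $v'$, impose on the inputs the condition that the symbol sent lies in $W_{v'}$. Under the earlier conditions everything held by $v$ lies in $W_v$, so the new condition has codimension at most $\delta(W_v,W_{v'})$.

Under all the conditions, the sink receives only zeros and outputs zero. The rank is thus at most the total codimension. □

Our hard networks have two tiers. They are specified by a random set $B$ of sources and a number $\lambda$. Each possible value of $B$ is a gateway. It has a link of capacity 1 from each of its members, and a *backhaul* link of capacity $\lambda\Pr[B]$ to the sink.

A cut separating $X$ from the sink contains either a unit link or the backhaul of every gateway meeting $X$. So (1) holds for the common rate $p$ if

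$$\lambda\Pr[B\cap X\ne\emptyset]\ge\min\{1,p|X|\}\qquad\text{for all }X.\tag{8}$$

**Lemma 6.** *Let $\mathcal F$ be a nonzero space of $F$-valued functions on the sources, invariant under a transitive permutation group. Suppose that its restriction to every gateway $B$ has dimension at most $\rho$. If the common rate $p$ is achievable with $\gamma r$ in the two-tier network, then*

$$\gamma\ge\frac{\min\{np,\dim\mathcal F\}}{2\lambda\rho}.$$

PROOF. In $U=\mathcal F^*$, let $W_s$ be spanned by evaluation at $s$. For any set $S$ of sources, and in particular for a gateway, let $W_S=\sum_{s\in S}W_s$. Links out of sources have $\delta=0$, and backhaul links have $\delta\le\rho$.

Let $S$ contain each source independently with probability $p$, and put $\tau=\mathbb E\dim W_S$. Taking expectations in Lemma 5 gives $\tau\le(1+\epsilon)\gamma\lambda\rho+\epsilon n$ for every $\epsilon>0$. Thus $\tau\le\gamma\lambda\rho$.

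It remains to bound $\tau$ from below. Let $\operatorname{cl}(S)=\{s:W_s\subseteq W_S\}$. Choose $\dim\mathcal F$ sources with independent evaluations, and move them by a random group element. For fixed $S$, at most $\dim W_S$ of them land in $\operatorname{cl}(S)$. Transitivity therefore gives

$$\frac{|\operatorname{cl}(S)|}{n}\le\frac{\dim W_S}{\dim\mathcal F}.$$

The members $s\in S$ with $s\notin\operatorname{cl}(S\setminus\{s\})$ have independent evaluations. Hence

$$\tau\ge p\sum_s\Pr[s\notin\operatorname{cl}(S\setminus\{s\})]\ge p\big(n-\mathbb E|\operatorname{cl}(S)|\big)\ge np\Big(1-\frac{\tau}{\dim\mathcal F}\Big).$$

This implies $\tau\ge\frac12\min\{np,\dim\mathcal F\}$. □

### 7.2 Matching Exponents

**Theorem 2.** *Let $F$ have positive characteristic, let $q$ be a power of that characteristic, and let $j\ge2$ be an integer. There is a network with $n=q^j$ sources, satisfying (1) for the common rate $p=n^{-1/j}$, in which*

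*(a) linear codes over $F$ have overhead $\Omega_j(p^{-(1-1/j)})$;*

*(b) per-timestamp codes have overhead $\Omega_j(p^{-1}/\log n)$.*

PROOF. The sources are the points of $\mathbb F_q^j$, and $B$ is a uniformly random affine hyperplane. It contains a given point with probability $p=1/q$, and two given points with probability at most $p^2$. The Cauchy–Schwarz inequality, applied to $|B\cap X|$, gives

$$\Pr[B\cap X\ne\emptyset]\ge\frac{p|X|}{1+p|X|}.$$

So (8) holds with $\lambda=2$.

(a) A linear code remains correct over any extension field, so we may assume $\mathbb F_q\subseteq F$. Let $\mathcal F$ consist of the polynomials in $j$ variables of total degree less than $D=\lceil q^{1-1/j}\rceil$. This space is invariant under translations.

Since $D\le q$, distinct polynomials give distinct functions, and $\dim\mathcal F\ge D^j/j!\ge np/j!$. The restriction to a hyperplane has dimension at most $D^{j-1}$. Lemma 6 yields

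$$\gamma\ge\frac{q^{j-1}}{4\,j!\,D^{j-1}}\ge\frac{q^{1-1/j}}{2^{j+1}j!}.$$

(b) Fix a timestamp with active set $S$, and let $y_B$ count the backhaul symbols of gateway $B$ that depend on this timestamp. When all other readings are fixed, the sink can determine the reading of any one $s\in S$. Thus $\sum_{B\ni s}y_B\ge b$. Summing over $s\in S$, for nonempty $S$, gives

$$\sum_By_B\ge\frac{b\,|S|}{\max_B|B\cap S|}.$$

There are at most $2n$ hyperplanes, and each has $np^2\ge1$ active sources on average. For large $q$, Chernoff bounds show that with probability at least $1/2$ we have both $|S|\ge np/2$ and $\max_B|B\cap S|=O(np^2\log n)$. So the expected total backhaul load is $\Omega(p^{-1}/\log n)$, while the total backhaul capacity is $2$. □

Theorems 1 and 2, together with Section 4.3, establish the table in Section 1.

### 7.3 Arbitrary Fields

The network of Theorem 2 depends on the characteristic. A smaller polynomial bound holds for all fields at once.

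**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\theta>0$ and arbitrarily large networks, satisfying (1) for a common rate $p$ with $np=n^\theta$, in which linear codes over every field have overhead at least $(np)^{1-\epsilon}/4$.*

PROOF. Let $t=\lceil3/\epsilon\rceil$ and $\eta=1/t$. Choose an integer $\kappa$ with $4et^2\kappa\le2^{\eta\kappa}$. For any integer $D\ge1$, put

$$m=2^\kappa D,\qquad z=4t^2\kappa D,\qquad K=2^{\kappa D}.$$

The sources are the points of $\{0,1\}^m$, and $p=K/n$. Thus $\theta=\kappa/2^\kappa$.

Choose a map $\pi:[m]\to[z]$ and an offset $\omega\in\{0,1\}^m$, uniformly and independently. Let $B$ consist of the points $(\omega_i\oplus y_{\pi(i)})_{i\le m}$, where $y$ ranges over $\{0,1\}^z$.

*The cut constraints.* The correlation of two strings is their fraction of agreements minus their fraction of disagreements. By Hoeffding's inequality, the fraction of strings in $\{0,1\}^z$ whose correlation with a given string lies outside $[-\eta,\eta]$ is at most $2e^{-\eta^2z/2}\le1/K$. A greedy choice therefore gives $K$ strings with pairwise correlations in $[-\eta,\eta]$.

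These strings define $K$ random points of $B$, each uniform on the cube. For any two of the points, the $m$ pairs of coordinates are independent and have the correlation of the two strings. The small-set expansion theorem [20, Section 9.5] says that two such points both lie in a set $X$ of density $\mu$ with probability at most $\mu^{2/(1+\eta)}\le\mu^{2-2\eta}$. For $\mu\le1/K$, Cauchy–Schwarz then gives

$$\Pr[B\cap X\ne\emptyset]\ge\frac{K\mu}{1+K\mu^{1-2\eta}}\ge\frac{p|X|}{2K^{2\eta}}.$$

A larger set contains a subset of density exactly $1/K$. Hence (8) holds with $\lambda=2K^{2\eta}$.

*The overhead.* Let $\mathcal F$ be the space of multilinear polynomials of degree at most $D$. It is invariant under coordinate flips, and $\dim\mathcal F\ge(m/D)^D=K$. On $B$, each coordinate equals $y_{\pi(i)}$ or $1-y_{\pi(i)}$. So the restriction to $B$ has dimension at most $(ez/D)^D\le K^\eta$. Lemma 6 gives $\gamma\ge K^{1-3\eta}/4$. □

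## 8. DISCUSSIONS

### 8.1 Utility Maximization

Let $\Pi$ be any set of schedulable capacity vectors, and fix any utility of the rates. The supremum of the utility subject to (1) and $r\in\Pi$ is an upper bound for all codes in our model. By Theorem 1, every feasible point of this program is achievable under the same schedule with links that are $O(n^{1/3})$ times faster. We make no claim that the program can be solved efficiently.

### 8.2 Periodic Data Collection

The upper bounds use only the fact that $|T_s|\le2x_sN$. They therefore hold for periodic sampling with arbitrary offsets, a case that [1] treats by approximation.

Constraints (1) are also the right benchmark when offsets cannot be controlled. Under independent uniform cyclic shifts of fixed patterns with densities $x_s$, the expected fraction of subslots covered by $X$ is the left side of (1). A network that supports all offsets must therefore satisfy (1).

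### 8.3 Limitations

Theorem 1 is a capacity statement. Its packet length is a count of monomials in many variables and is far too large for a deployed sensor. The code is also designed centrally from the timestamp patterns. The results cover sums and weighted sums, but not maxima. The lower bounds concern linear codes, and the hard networks have one-way links.

## 9. PERFORMANCE EVALUATION

Overhead compares capacities at fixed rates. We finish with an analytical comparison of rates at fixed capacities, which is the viewpoint of [1].

Let the sources form the grid $[m]^j$, so that $n=m^j$. For each coordinate $i$ and value $v$, one gateway has a link from every source with $s_i=v$, and a link to the sink. Every link has capacity $1/(4j)$.

**Theorem 4.** *For every integer $j\ge2$ and every field, linear codes achieve the common rate $\frac12(4j)^{-j}$ in this network, whatever its size. Per-timestamp codes cannot achieve a common rate above $j2^{j+1}n^{-(1-1/j)}$.*

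PROOF. In the transport code $A^i$, each source sends one symbol to its $i$th gateway, which forwards the sum. Then $A^i_s$ is the unit vector indexed by $s_i$. These $j$ codes are 1-resolving and use disjoint links.

Apply Lemma 1 with $C=4j$ and $N=dC^j$. The load of each link is at most $(1+\epsilon)/C$. At the stated rate a source has $d/2$ readings on average, so for large $d$ all sources have at most $d$ readings with high probability. This proves the first claim.

Now suppose $p\ge j2^{j+1}m^{1-j}$, and fix a timestamp. With probability at least $1-2^{jm}e^{-2jm}>0.9$, every product of $j$ subsets of $[m]$ of size at least $m/2$ contains an active source. In that case a greedy choice finds at least $m/2$ active sources, no two of which share a gateway.

As in Theorem 2(b), each of these sources requires a full packet of backhaul. So a per-timestamp code has expected total backhaul load above $0.45m$. The total backhaul capacity is only $m/4$. □

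## 10. CONCLUSIONS

Combining only data with equal timestamps can cost a polynomial factor once routing is not confined to a tree. For sums, with long packets and known sampling times, commutator codes bring every network within $O(n^{1/3})$ of the data aggregation constraints on its cuts. At each common rate $n^{-1/j}$, they attain the optimal worst-case order among linear codes over a given finite field.

Two questions remain open. The worst-case exponent over all rates, for linear codes over a finite field, lies between $1/4$ and $1/3$, and we have not determined it. We also do not know whether nonlinear codes can do polynomially better.
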